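# Lower bounds for the homotopy interior point method in semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Liu's homotopy interior point method solves a semi-infinite program by tracing the zeros of a perturbed two-level KKT system as a parameter $\mu$ goes from 1 to 0. We show that the intermediate systems can be exponentially harder than the program itself. Our programs satisfy all of Liu's assumptions and have $n\ge 6$ variables, index set $[0,1]$, and size and smoothness constants at most $L$. Fix a small $\eta>0$, let the starting index lie in $[\eta,1-\eta]$ and the starting multipliers in $[\eta,1/\eta]$, and let $L$ be large. Then any randomized algorithm needs $L^{\Omega(n)}$ evaluations to find one interior approximate zero, on any branch, with $\eta\le\mu\le1-\eta$. Grid search needs $L^{O(n)}$. The bound holds although the constraint is a fixed convex–concave quadratic and the unique KKT point is known in advance. A second example has a linear objective and a fixed convex feasible set. It gives the same lower bound on all levels $0<\mu\le1-\eta$, for starting points outside a small end piece of that set. Both search problems are PPAD-hard for constant $L$. If both the objective and the constraint are convex in the decision variable, $L^{O(1)}$ evaluations suffice for $\eta\le\mu\le1-\eta$.

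**Keywords** Semi-infinite programming · Homotopy method · Evaluation complexity · Lower bound · PPAD

## 1 Introduction

A semi-infinite programming (SIP) problem has finitely many variables $x$ and a constraint $g(x,y)\le0$ for each $y$ in an infinite index set; see [9] for a survey. When the lower level problem $\max_y g(x,y)$ is convex, it can be replaced by its Karush–Kuhn–Tucker (KKT) conditions. Stein and Still [16] perturb these conditions and solve a sequence of finite programs. Liu [13] perturbs the KKT conditions of both levels at once, extending the combined homotopy of Feng and Yu [6]. His predictor–corrector algorithm follows a curve of zeros from a chosen point at $\mu=1$ towards a KKT point at $\mu=0$.

The convergence theorem in [13] comes with no estimate of cost. One might hope to obtain such an estimate from better step sizes, higher order predictors, restarts, or jumps between branches in the sense of [8]. This paper gives a lower bound that applies to all these devices together.

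Three kinds of lower bound are related to ours. Central paths of linear programs can force exponentially many iterations when the coefficients are enormous [1,2]. Computing the end of a prescribed path of a fixed point homotopy is PSPACE-complete [7]. These two kinds of result concern one particular curve. Finally, finding any approximate Brouwer fixed point requires exponentially many evaluations [11], even at constant Euclidean accuracy [15]. Exponential bounds are also known for min-max problems with many maximizing variables [3,5]. These bounds do not cover Liu's system with a single, strongly concave index variable, and we know of no published lower bound for that system.

We construct two families of programs with $n$ variables and constants bounded by $L$. In both, exact zeros exist on the levels considered, but finding even one interior approximate zero takes $L^{\Omega(n)}$ evaluations. Within the ranges given in the abstract, the algorithm may choose the starting point, the level and the branch.

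In the first family the feasible set is the unit ball, the constraint is a fixed quadratic, and all members have the same unique KKT point. In the second, all members describe the same problem of minimizing a linear function over a convex body, and the hard levels extend all the way to $\mu=0$.

Three elementary upper bounds show that these results are sharp in several respects. Grid search matches the lower bound up to the constant in the exponent. If both $f$ and $g(\cdot,y)$ are convex, the intermediate levels can be solved with a number of evaluations independent of $n$; each of our families keeps one of these two properties. The same dimension-free bound holds without convexity if the index is eliminated before the homotopy is formed. The difficulty is therefore created by perturbing both levels together.

Section 2 fixes the model and proves the upper bounds. Section 3 constructs an auxiliary one-parameter family of functions. Section 4 gives the two examples and proves the main results, Theorems 4.1 and 4.2.

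## 2 Problem formulation and upper bounds

We study
$$\min\ f(x)\quad\text{s.t.}\quad g(x,y)\le0\quad\forall y\in\mathcal Y=[0,1],\tag{2.1}$$
where $x\in\mathbb R^n$ and $\mathcal Y$ is described by $h_1(y)=-y\le0$ and $h_2(y)=y-1\le0$. Put $\bar g(x)=\max_{y\in\mathcal Y}g(x,y)$. Let $X=\{\bar g\le0\}$, with interior $X^0$. We write $|\cdot|$ for Euclidean and operator norms.

For this index set, assumptions (A1)–(A5) of [13] say the following. The function $g(x,\cdot)$ is uniformly strictly concave. The set $X$ is bounded and has nonempty interior. At a feasible point with an active index, $\nabla_xg\ne0$. At a boundary point, the ray in this direction does not meet $X$ again.

**Definition 2.1** The class $\mathcal P(n,L)$ consists of the problems (2.1) with $C^3$ data that satisfy (A1)–(A5) and the following bounds.

- (P1) On $\mathbb R^n\times\mathcal Y$, the Hessians of $f$ and $g$ have norm at most $L$, and $\partial_y^2g\le-1$. Also $|\nabla f(0)|,|g(0,0)|,|\nabla g(0,0)|\le L$.
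- (P2) $X\subset\{|x|\le L\}$ and $\bar g(0)\le-1/2$.
- (P3) $|\bar g|+|\nabla\bar g|\ge1/L$ on $X$.

Let $w=(x,y,u,v_1,v_2)$, and let $w^0$ be a starting point. Liu's homotopy [13, (3.1)] is $H=(H_1,\dots,H_5)$, where
$$\begin{aligned}
H_1&=(1-\mu)(\nabla f(x)+u\nabla_xg(x,y))+\mu(x-x^0),\\
H_2&=(1-\mu)(-\partial_yg(x,y)-v_1+v_2)+\mu(y-y^0),\\
H_3&=ug(x,y)-\mu u^0g(x^0,y^0),\\
H_4&=-v_1y+\mu v_1^0y^0,\\
H_5&=-v_2(1-y)+\mu v_2^0(1-y^0).
\end{aligned}\tag{2.2}$$

**Definition 2.2** Fix $0<\eta\le1/4$. A start $w^0$ is *admissible* if
$$x^0\in X^0,\qquad y^0\in[\eta,1-\eta],\qquad u^0,v_1^0,v_2^0\in[\eta,1/\eta].$$
An *approximate zero at level $\mu$* is a point $w$ with
$$0<y<1,\qquad u>0,\qquad |H|\le\eta^2\mu/2.$$
It is an *exact zero* if moreover $H=0$.

An *evaluation* returns the values and all existing derivatives of $f$ and $g$ at one point. Other computations are free.

For each $x$, the equations $H_2=H_4=H_5=0$ have a unique solution with $0<y<1$. Its component $y(x)$ maximizes the strongly concave function
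$$g(x,y)-\tfrac{\bar\mu}2(y-y^0)^2+\mu v_1^0y^0\log y+\mu v_2^0(1-y^0)\log(1-y),\qquad\bar\mu=\frac{\mu}{1-\mu}.\tag{2.3}$$
Under (P1), the map $y(\cdot)$ is $L$-Lipschitz.

**Proposition 2.1** *Let $L\ge1/\eta$. Fix a problem in $\mathcal P(n,L)$, an admissible start and a level $\mu\in[\eta,1-\eta]$.*

(a) *If an exact zero with $|w|\le L$ exists, an approximate zero can be found with $L^{O(n)}$ evaluations.*

(b) *If $f$ and all $g(\cdot,y)$ are convex, an approximate zero can be found with $L^{O(1)}$ evaluations.*

(c) *If $\bar g(x^0)\le-1/L$, the homotopy equations of [6] for the reduced problem,*
$$(1-\mu)(\nabla f+u\nabla\bar g)+\mu(x-x^0)=0,\qquad u\bar g(x)=\mu u^0\bar g(x^0),$$
*can be solved with $u>0$ and residual at most $\eta^2\mu/2$ using $L^{O(1)}$ evaluations.*

*Proof* (a) On $\{|w|\le L,\ 0<y<1,\ u>0\}$ the map $H$ is $L^{O(1)}$-Lipschitz. A net of mesh $L^{-O(1)}$ in this set has $L^{O(n)}$ points and contains an approximate zero.

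(b) The maximum $g_\mu(x)$ of (2.3) is convex. Its gradient $\nabla_xg(x,y(x))$ is $L^{O(1)}$-Lipschitz. For $u\ge0$, the minimizer $x(u)$ of $f+ug_\mu+\frac{\bar\mu}2|x-x^0|^2$ solves $H_1=0$. Take the inner product of that equation with $x=x(u)$. Convexity and (P2) give
$$u\bigl(g(x,y(x))+\tfrac12\bigr)\le(1+\bar\mu)L|x|-\bar\mu|x|^2\le L^{O(1)}.$$
So $H_3$, as a function of $u$, is positive at 0 and negative at some $\bar u=L^{O(1)}$.

By strong convexity, $x(u)$ and $H_3$ are bounded and Lipschitz on $[0,\bar u]$, with constants $L^{O(1)}$. Hence a grid of $L^{O(1)}$ positive values of $u$ contains one with $|H_3|\le\eta^2\mu/4$. The equations $H_2=H_4=H_5=0$ keep $y(x(u))$ at distance $L^{-O(1)}$ from 0 and 1. It therefore suffices to compute each $x(u)$ and $y(x(u))$ to accuracy $L^{-O(1)}$. Gradient descent in $x$, with bisection for $y(x)$, does this in $L^{O(1)}$ evaluations.

(c) Put $\beta=-\mu u^0\bar g(x^0)$, $s=-\bar g(x)$ and $u=\beta/s$. It suffices to find $x$ with $s>0$ and $|\nabla\Theta|\le\eta^2\mu/2$, where
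$$\Theta=f-\beta\log s+\tfrac{\bar\mu}2|x-x^0|^2.$$
Until this happens, $s|\nabla\Theta|\ge L^{-O(1)}$. This follows from (P3) if $s$ is below a suitable power of $1/L$, and is immediate otherwise.

Within distance $sL^{-O(1)}$ of $x$, the gradient of $\Theta$ is $L^{O(1)}s^{-2}$-Lipschitz. A steepest descent step of length $sL^{-O(1)}$ therefore lowers $\Theta$ by $L^{-O(1)}$; adaptive steps for barriers are studied in [10]. Finally, $\Theta(x^0)-\inf\Theta\le L^{O(1)}$. □

## 3 A family of functions with labelled critical points

Consider a directed graph without loops on a finite set $V$, with all in-degrees and out-degrees at most one. A distinguished vertex 0 has an outgoing arc and no incoming arc. An *end* is a vertex other than 0 with exactly one incident arc. A *query* at a vertex returns its incident arcs. When queries are answered by a Boolean circuit, finding an end is the PPAD-complete problem End-of-Line [14]. The following bound is standard.

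**Lemma 3.1** *Let $N=|V|\ge16$, and let the graph be a uniformly random Hamiltonian path starting at 0. An algorithm making $T\le N/8$ queries has probability less than $1/2$ of querying the end.*

*Proof* Suppose the end has not yet been queried. The known arcs split $V$ into at least $N-2T$ directed paths. All orders of these paths that begin with the path of 0 are consistent with the answers, and they are equally likely. So the next query hits the end with probability at most $1/(N-2T-1)$. Sum over the $T$ queries. □

Let $\sigma$ be the $C^3$ function with $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'(s)=140s^3(1-s)^3$ on $[0,1]$. Fix $0<\delta\le1/100$. For $z\in\mathbb R^d\setminus\{0\}$ write $\rho=|z|$ and $\hat z=z/\rho$. For a unit vector $c$ put
$$\chi_c(z)=\sigma\bigl(1-|\hat z-c|^2/\delta^2\bigr),\qquad\mathcal K(c)=\{z\neq0:|\hat z-c|\le\delta\}.$$
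Let $q=|z|^2/2$ and $K_c=|z|^2\chi_c$. For a set $S$ of unit vectors let $K_S=\sum_{c\in S}K_c$.

**Lemma 3.2** *For $\tau\ge0$, the function $W=q-K_c-\tau\langle z,c\rangle$ satisfies $|\nabla W|\ge\delta/4$ wherever $\rho\ge2$.*

*Proof* Let $\vartheta$ be the angle between $z$ and $c$, and let $s=1-|\hat z-c|^2/\delta^2$. The radial and angular components of $\nabla W$ are
$$\rho(1-2\chi_c)-\tau\cos\vartheta,\qquad\bigl(2\rho\delta^{-2}\sigma'(s)+\tau\bigr)\sin\vartheta.$$
If $\chi_c\ge3/4$, the first is at most $-1$. If $\cos\vartheta\le0$, it is at least 2.

In the remaining cases $s\le3/4$ and $\vartheta<\pi/2$, so $\sin\vartheta\ge\delta/4$. If $1/4\le\chi_c\le3/4$, then $s\in[1/4,3/4]$ and $\sigma'(s)\ge0.9$, so the angular component exceeds 1. If $\chi_c\le1/4$, put $\rho'=\rho(1-2\chi_c)\ge1$. Then
$$|\nabla W|^2\ge(\rho'-\tau\cos\vartheta)^2+\tau^2\sin^2\vartheta\ge\rho'^2\sin^2\vartheta\ge\delta^2/16.\qquad\square$$

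As in Rubinstein's construction [15], we represent vertices by well separated points. Let $2D\le d$, and let $E_i\in\mathbb R^D$ $(i\in V)$ be unit vectors at mutual distance at least $8\delta$. Write $z=(z',z'',z''')$ with $z',z''\in\mathbb R^D$.

We say that $z$ *names* $i$ if $E_i$ is within $3\delta$ of $z'/|z'|$ or of $z''/|z''|$, ignoring a zero block. A point names at most two vertices. For $0\le\vartheta\le\pi/2$ put
$$c_{ij}(\vartheta)=(\cos\vartheta\,E_i,\ \sin\vartheta\,E_j,\ 0),\qquad c_j=(0,E_j,0).$$
Then
$$z\in\mathcal K(c_{ij}(\vartheta))\ \Longrightarrow\ z\text{ names }i\text{ or }j.\tag{3.1}$$
Indeed, one of $\cos\vartheta,\sin\vartheta$ is at least $2^{-1/2}$. The corresponding normalized block is then within $2\sqrt2\,\delta$ of $E_i$ or $E_j$. In particular, every point of $\mathcal K(c_j)$ names $j$.

The next lemma creates two pairs of critical points for each arc. It leaves one pair at the tail, carries the other to the head, and cancels the pairs that meet. Births and deaths of this kind are familiar from Cerf theory [4], and the re-pairing is a finite form of the Eilenberg swindle. A label $\phi$ changes from 0 to 1 during the process. At a critical point it takes intermediate values only near an end.

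**Lemma 3.3** *For each graph there are $C^3$ functions $F:\mathbb R\times\mathbb R^d\to\mathbb R$ and $\phi:\mathbb R\times\mathbb R^d\to[0,1]$ with the following properties.*

- (F1) *$F(t,z)=|z|^2/2$ if $|t|\ge1/4$ or $|z|\ge1/4$. Also $\phi=0$ for $t\le-1/4$, and $\phi=1$ for $t\ge1/4$.*
- (F2) *The derivatives of order at most two of $F-|z|^2/2$ and of $\phi$ are bounded by an absolute constant times $\delta^{-2}$.*
- (F3) *If $0<\phi(t,z)<1$ and $|\nabla_zF(t,z)|<\delta/112$, then $z$ names an end.*
- (F4) *Near $(t,z)$, both functions are determined by the arcs incident with the vertices named by $z$.*

*Proof* For $\ell=1,\dots,6$ let $\sigma_\ell(z)=\sigma(\rho-\ell)$. Put
$$b=\sigma_1-\sigma_6,\qquad b_1=\sigma_1-\sigma_3,\qquad b_2=\sigma_4-\sigma_6,\qquad\omega=\sigma_2-\sigma_5.$$
Thus $\omega>0$ exactly when $2<\rho<6$, and there $b=1$. Also $0<\omega<1$ exactly on the two shells
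$$\Sigma_1=\{2<\rho<3\},\qquad\Sigma_2=\{5<\rho<6\}.$$
The pair $(b_1,b_2)$ equals $(1,0)$ on $\Sigma_1$ and $(0,1)$ on $\Sigma_2$.

Let $\tilde\chi=\sigma(2-|\hat z-c_0|^2/\delta^2)$. It equals 1 on $\mathcal K(c_0)$ and 0 on every other $\mathcal K(c_j)$. Define
$$S^-_\vartheta=\{c_{ii}(\vartheta):(i,j)\text{ an arc}\},\qquad S^+_\vartheta=\{c_{ij}(\vartheta):(i,j)\text{ an arc}\},$$
and let $I$ be the set of those $c_j$ for which $j$ has two incident arcs. Distinct arcs have distinct tails and distinct heads, so each of these sets is $8\delta$-separated. Note that $S^-_0=S^+_0$.

Consider the following twelve pairs of functions of $z$.

| $\ell$ | $F_\ell$ | $\phi_\ell$ |
|---|---|---|
| 0 | $q$ | $0$ |
| 1 | $q-bK_{S^-_0}$ | $0$ |
| 2 | $F_1$ | $\omega$ |
| 3 | $q-b_1K_{S^-_0}-b_2K_{S^+_0}$ | $\omega$ |
| 4 | $q-b_1K_{S^-_{\pi/2}}-b_2K_{S^+_{\pi/2}}$ | $\omega$ |
| 5 | $q-b_1K_{c_0}-bK_I$ | $\omega$ |
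| 6 | $F_5$ | $\omega\tilde\chi$ |
| 7 | $q-b_1K_{c_0}$ | $\omega\tilde\chi$ |
| 8 | $F_7$ | $\sigma_2$ |
| 9 | $F_7-20\delta^{-1}(1-\sigma_3)\langle z,c_0\rangle$ | $\sigma_2$ |
| 10 | $F_9$ | $1$ |
| 11 | $q$ | $1$ |

For $t\in[\ell,\ell+1]$, interpolate linearly from row $\ell$ to row $\ell+1$ with weight $\sigma(t-\ell)$. The only exception is step $3\to4$, where we use
$$q-b_1K_{S^-_\vartheta}-b_2K_{S^+_\vartheta},\qquad\vartheta=\tfrac\pi2\sigma(t-3).$$
Extend constantly in $t$ outside $[0,11]$. This defines $C^3$ functions $\tilde F$ and $\tilde\phi$.

Suppose that $0<\tilde\phi(t,z)<1$ and that $z$ lies in no cone $\mathcal K(c_j)$ with $j$ an end. We claim that $|\nabla_z\tilde F|\ge\delta/4$. By Lemma 3.2, this holds if $\rho\ge2$ and $\tilde F(t,\cdot)$ agrees near $z$ with $q-K_S$ for an $8\delta$-separated, possibly empty, set $S$. We check each step.

- *Steps $0\to1$ and $10\to11$.* The label is 0 or 1 everywhere.
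- *Step $1\to2$.* Here $2<\rho<6$, so $\tilde F=q-K_{S^-_0}$ near $z$.
- *Steps $2\to3$ and $3\to4$.* Here $z\in\Sigma_1\cup\Sigma_2$, where $\tilde F=q-K_{S^\pm_\vartheta}$ for some $\vartheta$.
- *Step $4\to5$.* Outside the cones of the ends, $F_4=q-b_1K_{c_0}-(b_1+b_2)K_I$. This agrees with $F_5$ on $\Sigma_1\cup\Sigma_2$, so the preceding case applies.
- *Step $5\to6$.* Here $2<\rho<6$. If $z\notin\mathcal K(c_0)$, then $\tilde F=q-K_I$ near $z$. If $z\in\mathcal K(c_0)$, the label equals $\omega$. Then $z\in\Sigma_1\cup\Sigma_2$, and $\tilde F$ is locally $q-K_{c_0}$ or $q$.
- *Steps $6\to7$ and $7\to8$.* In both, $\rho>2$ and $\tilde F=F_7$ near $z$; in the first this follows from $\tilde\chi(z)>0$. The label equals 1 on $\mathcal K(c_0)\cap\{3\le\rho\le5\}$. At every other point with $\rho>2$, the function $F_7$ is locally $q-K_{c_0}$ or $q$.
- *Step $8\to9$.* Here $z\in\Sigma_1$, and $\tilde F=q-K_{c_0}-\tau\langle z,c_0\rangle$ with $\tau\ge0$. Lemma 3.2 applies directly.
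- *Step $9\to10$.* Here $\rho<3$, so $\nabla_z\tilde F=\nabla F_7-20\delta^{-1}c_0$. From $\sigma'<2.2$ we get $|\nabla F_7|\le29+14/\delta$ there. Hence $|\nabla_z\tilde F|\ge1$.

This proves the claim. Now set
$$F(t,z)=28^{-2}\tilde F(22t+\tfrac{11}2,28z),\qquad\phi(t,z)=\tilde\phi(22t+\tfrac{11}2,28z).$$
The claim gives (F3). Property (F1) holds because $\tilde F=q$ for $\rho\ge7$.

The terms of each sum $K_S$ have disjoint supports. The derivatives of $\rho$ and $\hat z$ on $\{\rho\ge1\}$ have bounds independent of $d$. This gives (F2). Finally, a term $K_c$ vanishes near $z$ unless $z\in\mathcal K(c)$, so (3.1) gives (F4). □

## 4 Two examples and their complexity

Let $d=n-2$ and $\delta\le\min\{\eta,1/100\}$. Write $x=(t,z,r)\in\mathbb R\times\mathbb R^d\times\mathbb R$, and let $e_t$ be the unit vector in the $t$ direction.

The examples depend on a large integer $k$. Up to the end of the proof of Lemma 4.4, $O(s)$ denotes a quantity of norm at most $\delta^{-p}s$ for some absolute constant $p$. We write $o(1)$ for $O(k^{-1/2})$. For positive quantities, $s\asymp s'$ means that $s=O(s')$ and $s'=O(s)$. Only finitely many such estimates occur, so all the arguments are valid for $k=\lceil\delta^{-p_0}\rceil$, with $p_0$ a sufficiently large absolute constant.

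Both constraints have the form
$$g(x,y)=A(x)G(x)-\tfrac12\kappa^2,\qquad\kappa=k^4y-k^3-B(x),\tag{4.1}$$
where $A\ge1$ and $G$ is convex. Thus
$$\nabla_xg=A\nabla G+G\nabla A+\kappa\nabla B.\tag{4.2}$$
On $X$, the exact lower level solution has $\kappa=0$. The homotopy makes $\kappa$ slightly positive, which tilts $\nabla_xg$ away from the normal of $X$. We use the multiplier $u$ to let the label $\phi$ control the size of the resulting term $u\kappa\nabla B$.

Put
$$m(r)=r+(\tfrac12-r)\sigma(2-4r),\qquad P(x)=F(t,z)-\tfrac12|z|^2-\int_0^rm.$$
Then $m\ge1/4$ everywhere, $m=1/2$ for $r\le1/4$, and $m=r$ for $r\ge1/2$. Also $m(r)\le2r$ for $r\ge1/4$.

By (F2) there is an integer $C=O(1)$, the same for all graphs, with $|\nabla P|\le C-2$ on $\{|x|\le2\}$. In particular, $|\partial_tF|\le C-2$ everywhere. Let $a=4/\eta^2$. In each example let $\zeta=\sigma(2-G)$, which equals 1 on $\{G\le1\}$.

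**Example 4.1** (a fixed quadratic constraint) Take $G=(|x|^2-1)/2$, $A=1$ and $B=t$. Put
$$Q_0=1/a,\qquad Q_1=2a^2C,\qquad\bar\alpha=2C+aQ_1,$$
$$Q(x)=\sigma(5\bar\alpha r)\bigl(Q_0+(Q_1-Q_0)\phi(t,z)\bigr),$$
$$f=k^{10}\zeta\,\bigl(P-Ct-k^{-1}Q\operatorname{arsinh}(k^4G)\bigr).$$
The *permitted* starts are all admissible starts. The permitted levels are $\mu\in[\eta,1-\eta]$.

**Example 4.2** (a fixed linear objective) Let $R=k^{10}$ and $\xi(s)=\int_0^s\sigma$. Take
$$\Psi(t,z)=\xi(t-1)+\xi(-t-R)+\xi(|z|-1),\qquad G=\tfrac12(r^2-1)+\Psi,$$
$$f=-k^{24}r,\qquad A=k^{12\zeta\phi},\qquad B=\zeta\,(F-2C\operatorname{arsinh}t).$$
The permitted starts are the admissible starts with $t^0\le-\eta R$. The permitted levels are all $\mu\in(0,1-\eta]$.

Since $\xi\le\sigma$ on $(-\infty,1]$,
$$|\nabla\Psi|<1\ \Longrightarrow\ \Psi\le2|\nabla\Psi|.\tag{4.3}$$
Consequently, in both examples,
$$G\ge-1/5\ \Longrightarrow\ |\nabla G|\ge1/8.\tag{4.4}$$

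**Lemma 4.1** *In both examples $X=\{G\le0\}$, and the problem belongs to $\mathcal P(n,\delta^{-p_1})$ for an absolute constant $p_1$. For every permitted start and level an exact zero exists. Every approximate zero satisfies*
$$-ug\asymp\mu k^8,\qquad\kappa=\mu\theta k^{-3}\ \text{ with }\ \theta\in[1/a,a],\qquad G\le O(k^{-6}).\tag{4.5}$$

*Proof* (1) *The assumptions.* Wherever $|B|\le k^3$, some $y\in[0,1]$ gives $\kappa=0$, so $\bar g=AG$. In Example 4.2 this holds everywhere, because $|B|\le k$. In Example 4.1 the terms in $t^2$ cancel in (4.1), so $g(\cdot,y)$ and $\bar g$ are convex. Since $\bar g=G$ near the unit ball, $X$ is that ball.

In both cases $X$ is compact and convex, and $\bar g(0)\le-1/2$. At an active index, $\nabla_xg=A\nabla G$ is a nonzero outer normal. Also $\partial_y^2g=-k^8$. This proves (A1)–(A5).

On $\{|G|\le1/k\}$ we have $\nabla(AG)=A(\nabla G+o(1))$, so (4.4) gives (P3). The remaining bounds are polynomial in $k$, by (F2) and the cutoff $\zeta$.

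(2) *The estimates.* At a permitted start, $A(x^0)=1$ and $-g(x^0,y^0)\asymp k^8$. The bound on $H_3$ therefore gives $-ug\asymp\mu k^8$, and in particular $g<0$. The bounds on $H_2,H_4,H_5$ give
$$k^4\kappa=v_1-v_2+O(\mu),\qquad v_1y,\ v_2(1-y)\in[2\mu/a,\ a\mu/2].$$
We also have $|B|\le k+|\kappa|$. In Example 4.1 this holds because $g<0$ implies $t^2<1+\kappa^2$.

If $\kappa>1$, then $v_1\ge k^4-O(1)$ and $y=O(k^{-4})$. Hence $B=k^4y-k^3-\kappa<-k-\kappa$, a contradiction. If $\kappa<-1$, then $v_2\ge k^4-O(1)$ and $y\ge1/2$. Hence $B>k+|\kappa|$, again a contradiction.

So $|\kappa|\le1$, $y=k^{-1}+O(k^{-3})$ and $v_2=O(\mu)$. It follows that $k^3\kappa=v_1y+O(\mu/k)$, which is the second estimate. The third follows from $AG<\kappa^2/2$. This derivation of the second estimate also applies at $(x,y(x))$ whenever $|B(x)|\le k$.

(3) *Existence.* We argue directly, because (2.2) imposes $g<0$ at only one index and need not keep $x$ in $X$. Substitute $y(x)$ into $H_1$ and $H_3$. Let $Z=\{G\le1/k\}$ and $\bar u>0$. By Brouwer's theorem, the map sending $(x,u)$ to the projection of $(x-H_1,u+H_3)$ onto $Z\times[0,\bar u]$ has a fixed point.

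Since $H_3>0$ at $u=0$, the fixed point has $u>0$ and $H_3\ge0$. Moreover $H_1=-\nu\nabla G$ for some $\nu\ge0$, with $\nu=0$ if $G<1/k$. If $u<\bar u$, then $H_3=0$, so $g<0$ and $G\le O(k^{-6})<1/k$. This is an exact zero.

Suppose instead that $u=\bar u$ for arbitrarily large $\bar u$. Divide by $\bar u$ and pass to a limit point $x\in Z$. There $g(x,y(x))\ge0$ and $\langle\nabla_xg,\nabla G\rangle\le0$. The first inequality gives $0\le G\le1/k$. Then (4.2) gives $\nabla_xg=A(\nabla G+o(1))$, which contradicts the second inequality by (4.4). □

**Lemma 4.2** *In Example 4.1, every approximate zero for a permitted start and level has $u=O(k^{13})$, and its component $z$ names an end.*

*Proof* By (4.5), $|x|\le1+o(1)$ and $\zeta=1$ near $x$. Put
$$U=k^{-10}u,\qquad\Lambda=\frac{k^3Q}{\sqrt{1+k^8G^2}},\qquad\alpha=U-\Lambda.$$
The term $k^{-1}\operatorname{arsinh}(k^4G)\nabla Q$ is $o(1)$. Hence the bound on $H_1$ gives
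$$\nabla P-Ce_t+\alpha x+U\kappa\,e_t=o(1).\tag{4.6}$$

(1) *The point is close to the sphere.* The $r$ component of (4.6) is $\alpha r=m(r)+o(1)$. If $r\le0$, then $Q=0$ and $\alpha=U>0$, which is impossible. So $r>0$ and $U\ge\alpha\ge1/5$. By (4.5), $U|g|=O(k^{-2})$, and therefore $|x|=1+o(1)$.

Next, $U\kappa=\alpha\kappa+\Lambda\kappa\le o(1)\alpha+aQ_1$. Taking norms in (4.6) gives $\alpha\le\bar\alpha$. Hence $r\ge1/(5\bar\alpha)$, and
$$Q=Q_0+(Q_1-Q_0)\phi,\qquad u=k^{10}(\alpha+\Lambda)=O(k^{13}).$$
Now $\Lambda|g|\le U|g|=O(k^{-2})$ and $Q\ge Q_0$. Since $G=g+O(k^{-6})$, we obtain
$$k^4|G|\le O(k^{-1})(1+k^4|G|).$$
Thus $k^4G=o(1)$, and $U\kappa=\mu\theta Q+o(1)$.

(2) *The point names an end.* The other components of (4.6) become
$$\partial_tF-C+\alpha t+\mu\theta Q=o(1),\qquad\nabla_zF+(\alpha-1)z=o(1).\tag{4.7}$$
As $\mu\theta\in[a^{-2},a]$, we have
$$\mu\theta Q_0\le1,\qquad\mu\theta Q_1\ge2C.\tag{4.8}$$
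The left side of the first equation in (4.7) is at most $1-C\le-1$ if $t\le-1/4$. It is at least $C$ if $t\ge1/4$. So $|t|<1/4$.

If $|z|\ge1/4$, the second equation reads $\alpha z=o(1)$, which is impossible. Hence $r>1/2$. It follows that $\alpha=1+o(1)$ and $\nabla_zF=o(1)$.

Finally, $\mu\theta Q=C-\partial_tF-t+o(1)$ lies in $[3/2,\,2C-3/2]$. By (4.8), $0<\phi<1$. Now apply (F3). □

**Lemma 4.3** *For every graph, the only KKT point of Example 4.1 is its global minimizer*
$$x^*=(2C,0,1)/\sqrt{4C^2+1}.$$

*Proof* At a KKT point we have $x\in X$, $\kappa=0$, $u\ge0$ and $\nabla f+ux=0$. As in Lemma 4.2, the $r$ component forces $r>0$ and $U\ge\alpha>0$. By complementarity, $G=0$. Therefore $\nabla P-Ce_t+\alpha x=0$ holds exactly.

The $t$ component gives $\alpha t=C-\partial_tF\ge2$, so $\alpha>2$. Since $\alpha=m(r)/r$, we get $r<1/4$. Then $t^2+|z|^2>15/16$, so $F=|z|^2/2$ near the point. Hence $z=0$, $\alpha t=C$ and $\alpha r=1/2$, which gives $x=x^*$. A global minimizer exists and is a KKT point, so it equals $x^*$. □

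**Lemma 4.4** *In Example 4.2, every approximate zero for a permitted start and level has $u=O(k^{13})$, and its component $z$ names an end.*

*Proof* By (4.5), $\zeta=1$ near $x$, $|r|\le2$, $|z|\le3$ and $-R-2\le t\le3$. Locally, $A$ and $B$ do not depend on $r$. The $r$ component of $H_1$ gives
$$uAr=k^{24}+O(1).$$
Thus $r>0$ and $uA\ge k^{24}/3$. By (4.5), $G=(g+\kappa^2/2)/A=o(1)$.

Put $\nu=uA/\mu$ and $\lambda=u\kappa/\mu=\theta uk^{-3}$. We have
$$uG\nabla A=12(\log k)\bigl(ug+\tfrac12u\kappa^2\bigr)\nabla\phi.$$
Divide the $(t,z)$ components of $H_1$ by $\mu(1-\mu)$. Uniformly in $0<\mu\le1-\eta$, this gives
$$\nu\nabla\Psi+\lambda\bigl(\nabla B+6\kappa(\log k)\nabla\phi\bigr)+\frac{t-t^0}{1-\mu}\,e_t=O(k^8\log k).\tag{4.9}$$

Since $\lambda/\nu=O(k^{-3})$ and $\nu\ge k^{24}/3$, it follows that $\nabla\Psi=o(1)$. By (4.3), $\Psi=o(1)$, so $r=1+o(1)$. Therefore
$$\lambda\asymp k^{21-12\phi}.\tag{4.10}$$
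Consider the $t$ component of (4.9) in three cases.

(1) *Suppose $t\le-1/4$.* Then $\phi=0$, $\nabla\phi=0$ and $\partial_t\Psi\le0$. The term $\lambda\partial_tB=-2C\lambda/\sqrt{1+t^2}$ is negative, of order at least $k^{11}$. The term containing $t-t^0$ is $O(k^{10})$. This case is impossible.

(2) *Suppose $t\ge1/4$.* Then $\phi=1$, $\nabla\phi=0$ and $\partial_t\Psi\ge0$. Now $\lambda\partial_tB=O(k^9)$, whereas $t-t^0\ge\eta k^{10}$. This case is also impossible.

(3) *Hence $|t|<1/4$.* Here $\partial_t\Psi=0$, $-\partial_tB\asymp1$ and $t-t^0\asymp k^{10}$. Thus $\lambda\asymp k^{10}$, so $u\asymp k^{13}$. By (4.10), $0<\phi<1$.

The $z$ component of (4.9) now gives
$$(\nu/\lambda)\nabla_z\Psi+\nabla_zF=o(1).$$
If $|z|>1$, the left side is $z$ times a scalar that is at least 1, which is impossible. So $|z|\le1$, $\nabla_z\Psi=0$ and $\nabla_zF=o(1)$. Apply (F3). □

We can now prove the main result.

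**Theorem 4.1** *There are absolute constants $\gamma_1,\gamma_2>0$ such that, for $0<\eta\le1/4$, $n\ge6$ and $L\ge\eta^{-\gamma_2}$, the class $\mathcal P(n,L)$ contains two finite families as follows.*

(a) *In the first, $g$ is a fixed quadratic polynomial that is convex in $x$, and $X$ is the unit ball. All members have the same unique KKT point. All admissible starts and all levels $\mu\in[\eta,1-\eta]$ are permitted.*

(b) *In the second, $f$ is a fixed linear function and $X$ is a fixed convex body. All levels $\mu\in(0,1-\eta]$ are permitted. So are all admissible starts with $x^0$ outside a fixed subset of $X$ of relative volume at most $2\eta$.*

*For every member of either family and every permitted start and level, an exact zero with $|w|\le L$ exists, and every approximate zero has $x\in X^0$.*

*Suppose a randomized algorithm returns, with probability at least $1/2$ on each member of one of the families, a permitted start, a permitted level and an approximate zero for them. Then it makes at least $L^{\gamma_1n}$ evaluations in the worst case.*

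*Proof* Take $\delta=L^{-1/p_1}$. For large $\gamma_2$ we have $\delta\le\min\{\eta,1/100\}$. Let $D=\lfloor(n-2)/2\rfloor$, so that $D-1\ge n/7$.

By comparison of volumes, a maximal $8\delta$-separated subset of the unit ball of $\mathbb R^{D-1}$ has $N\ge(8\delta)^{-(D-1)}$ points. Lift them to a hemisphere to obtain the vectors $E_i$. The two families consist of Examples 4.1 and 4.2 for all Hamiltonian paths from 0 on these $N$ vertices.

Lemmas 4.1 and 4.3 give (a) and (b), except for the volume bound. In Example 4.2, the sections of $X$ at $t\in[-R,1]$ coincide and contain all other sections, and $t\le2$ on $X$. So the part with $t>-\eta R$ has relative volume at most $(\eta R+2)/R\le2\eta$.

Exact zeros exist by Lemma 4.1. Every approximate zero has $x=O(k^{10})$, $u=O(k^{13})$ and $v=O(k)$. Thus $|w|\le L$, provided $p_1$ was chosen large enough. By (4.5), $-g$ has order at least $\mu k^{-5}$, whereas $\kappa^2=O(\mu^2k^{-6})$. Hence $AG=g+\kappa^2/2<0$, that is, $x\in X^0$.

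By (F4), one evaluation can be simulated with two queries to the graph. By Lemmas 4.2 and 4.4, a correct output names the end, so two further queries hit it. If the algorithm makes at most $T$ evaluations, Lemma 3.1 gives
$$2T+2>N/8\ge\tfrac18\bigl(L^{1/p_1}/8\bigr)^{n/7}.$$
For large $\gamma_2$ this implies $T\ge L^{n/(14p_1)}$. □

By Proposition 2.1(a), applied at $\mu=1/2$, the evaluation complexity of both search problems is $L^{\Theta(n)}$. The difficulty remains if the algorithm can inspect a program that computes the data.

**Theorem 4.2** *For every fixed rational $\eta\in(0,1/4]$ there is a constant $L$ for which the following problem is PPAD-hard, in each of the settings* (a) *and* (b) *of Theorem 4.1. The input is a problem in $\mathcal P(n,L)$, given by a polynomial-time procedure that evaluates $f$, $g$ and their first two derivatives to any requested number of bits. The output is a permitted start, a permitted level and an approximate zero, all rational.*

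*Proof* Take an End-of-Line instance on $V=\{0,1\}^\ell$. There are binary codes for $\ell$-bit messages with length $D=O(\ell)$ and minimum distance at least $\gamma D$, which can be encoded, and decoded from $\gamma D/3$ errors, in polynomial time [12]. Here $\gamma>0$ is absolute. Represent the codewords by vectors $E_i\in\{\pm D^{-1/2}\}^D$.

Fix a rational $\delta\le\min\{\eta,1/100\}$ with $27\delta^2\le\gamma$. The vectors $E_i$ are then $8\delta$-separated. A unit vector within $3\delta$ of $E_i$ has at most $9\delta^2D\le\gamma D/3$ wrong signs. So decoding the signs of $z'$ and $z''$ yields at most two vertices, including all those named by $z$.

Build either example with $n=2D+2$. The numbers $k$ and $L$ depend only on $\eta$. By (F4), evaluating the data requires two decodings, a bounded number of graph queries and encodings, and the elementary functions in the formulas above. This takes polynomial time.

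Rational approximate zeros exist by Lemma 4.1 and continuity. By Lemmas 4.2 and 4.4, decoding any of them yields an end. □

The computations in [13] use $u^0=v_1^0=v_2^0=1$, starting indices in $[0.5,0.9]$, corrector tolerance $10^{-10}$ and stopping level $10^{-3}$. These choices are covered by $\eta=10^{-3}$. On the first family, with large $L$, every corrected iterate with $0<y<1$, $u>0$ and $0.001\le\mu\le0.999$ is an approximate zero. Producing even one such iterate costs $L^{\Omega(n)}$ evaluations in the worst case, whatever predictor, step size rule or restart strategy is used.
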